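\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathfrak i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title[Localization and complex shifts]{Eigenvector localization and complex
shifts: a counterexample and short proofs of corrected bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of a 2021 preprint of Ovall and Reid bounds the distance from
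a localized eigenpair of a selfadjoint elliptic operator $\cL$ to the
eigenvalues and invariant subspaces of $\cL+\ii s\chi_R$, for every $s>0$. We
show by an example on a disk that both of its inequalities are false in this
generality, even up to a constant factor. We then prove both of them, with their
original constants, when $s$ is sufficiently small and invariant subspaces are
taken to include generalized eigenvectors. For a simple eigenvalue, a short
argument gives the eigenvalue inequality for every $s$ below the spectral gap.
A weaker substitute that holds for all $s$ is also given.
\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
This paper concerns the effect of a local complex shift on the eigenpairs of
the Dirichlet problem
\begin{align}\label{ModelProblem}
\cL\psi\doteq-\nabla\cdot(A\nabla\psi)+V\psi=\lambda\psi\mbox{ in }\Omega
\quad,\quad \psi=0\mbox{ on }\partial\Omega~.
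\end{align}
We work in the setting of Ovall and Reid~\cite{OR}. The set
$\Omega\subset\RR^d$ is bounded, open and connected, and
$0\leq V\in L^\infty(\Omega)$. The real symmetric matrix $A$ is bounded and
uniformly positive definite, and is Lipschitz if $d>2$. Then $\cL$ is
selfadjoint on $L^2(\Omega)$ with compact resolvent, and has eigenvalues
$0<\lambda_1<\lambda_2\leq\cdots$ and eigenspaces $E(\lambda,\cL)$. By unique
continuation (cf.~\cite{Alessandrini,GL}), no eigenvector vanishes on a
non-empty open set. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and
inner product of $L^2(\Omega)$, the latter being linear in its first argument.

Let $R$ be a \textit{subdomain}, meaning a non-empty, open, proper subset of
$\Omega$. For $v\neq0$ and $s>0$, set
\begin{align*}
\delta(v,R)=\frac{\|\chi_{\Omega\setminus R}\,v\|}{\|v\|}\quad,\quad
\tau(v,R)=\frac{\|\chi_R\,v\|}{\|v\|}\quad,\quad
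\cL_s=\cL+\ii s\chi_R~.
\end{align*}
The algorithm of~\cite{OR} looks for eigenvectors of $\cL$ with small
$\delta(\psi,R)$ by computing eigenvalues of $\cL_s$ whose imaginary parts are
close to $s$. It rests on the following assertion, \cite[Theorem 2.2]{OR}.
\begin{quote}
For every $s>0$ and every eigenpair $(\lambda,\psi)$ of $\cL$ with $\|\psi\|=1$,
\begin{align}\label{ValueBound}
\dist(\lambda+\ii s,\Spec(\cL_s))\leq s\,\delta(\psi,R)~.
\end{align}
Moreover, for every $M\subset\Spec(\cL_s)$ containing an eigenvalue nearest to
$\lambda+\ii s$,
\begin{align}\label{VectorBound}
\dist(\psi,E(M,\cL_s))\leq
\frac{s\,\delta(\psi,R)}{\dist(\lambda+\ii s,\Spec(\cL_s)\setminus M)}~.
\end{align}
\end{quote}
In~\cite{OR}, the invariant subspace $E(M,\cL_s)$ is introduced as a sum of
eigenspaces and used as the range of a spectral projector. These differ when
there are Jordan blocks. We adopt the second meaning, so $E(M,\cL_s)$ is the
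span of the \textit{generalized} eigenvectors for $M$. Our counterexample
applies under either meaning.

The proof in~\cite{OR} treats $\cL_s$ as a normal operator. However, $\cL_s$ is
never normal when $\Omega\setminus R$ has an interior point. If it were, each of
its eigenvectors would be an eigenvector of $\cL_s^*$, hence of both $\cL$ and
$\chi_R$, and would therefore vanish on $R$ or on $\Omega\setminus R$.

The closest later work is that of Darrow and Ovall~\cite{DO}, in which $s$ is
restricted. They also describe the journal version of~\cite{OR} as requiring
$s$ to be small. We have not consulted that version, and our statements
about~\cite{OR} refer to the 2021 preprint. Let
\begin{align}\label{gD}
g=\dist(\lambda,\Spec(\cL)\setminus\{\lambda\})\quad,\quad
D=\max\{\delta(v,R):\,0\neq v\in E(\lambda,\cL)\}<1~,
\end{align}
so that $D=\delta(\psi,R)$ if $\lambda$ is simple. In~\cite[Theorem 2.4]{DO},
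analytic perturbation theory is used to find the eigenvalues of $\cL_s$ to first
order as $s\to0$. In~\cite[Theorem 2.5]{DO}, the left side
of~\eqref{ValueBound} is bounded by $sD^2/(1-2s/g)$ for $s<g/2$, and hence by
$sD$ for $s<(1-D)g/2$. These results do not give~\eqref{VectorBound}, nor do
they decide whether a restriction on $s$ is necessary.

Our aim was a simpler proof of the assertion above at full strength.
\textit{No such proof exists, because the assertion is false.} We prove the
following instead.
\begin{enumerate}
\item The bound $sD$ holds on the whole range $0<s<g$, which
gives~\eqref{ValueBound} on this range when $\lambda$ is simple
(Theorem~\ref{GapTheorem}). The proof is a short computation with a single
eigenvector, and it also sharpens the quadratic bound of~\cite{DO}.
\item For every $s>0$, a bound of the form~\eqref{VectorBound} holds for each
coefficient of $\psi$ in a Schur basis of $\cL_s$ (Theorem~\ref{SchurTheorem}).
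\item For $\lambda$ of any multiplicity, \eqref{ValueBound}
and~\eqref{VectorBound} hold for all $s$ below a threshold that depends on
$\cL$, $R$ and $\psi$, but not on $M$ (Theorem~\ref{SmallShiftTheorem}).
\item Without a restriction on $s$, both inequalities can fail by an arbitrarily
large factor, already for the ground state of a Schr\"odinger operator on a disk
and a connected $R$ (Theorem~\ref{Counterexample}).
\end{enumerate}

The paper is organized as follows. Section~\ref{Theory} contains the three
positive results, followed by the counterexample. Section~\ref{Template} draws
the consequences for the algorithm of~\cite{OR}, and Section~\ref{Conclusions}
indicates what is left undecided.

\section{Theoretical Results and a Counterexample}\label{Theory}
Fix an eigenpair $(\lambda,\psi)$ of $\cL$ with $\|\psi\|=1$, and abbreviate
$\delta=\delta(\psi,R)$ and $\tau=\tau(\psi,R)$. Let $P$ be the orthogonal
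projector onto $E(\lambda,\cL)$, let $Q$ be multiplication by
$\chi_{\Omega\setminus R}$, and set
\begin{align*}
\cH=\cL-\lambda\quad,\quad \cB=\cL_s-(\lambda+\ii s)=\cH-\ii sQ~.
\end{align*}
Then $\cB\psi=-\ii sQ\psi$ and $\|PQ\|=\|QP\|=D$. We count eigenvalues by the
standard \textit{stability of multiplicity}~\cite[Chapter IV, Section 3]{Kato}:
for operators with compact resolvent, the number of eigenvalues inside a circle,
counted with algebraic multiplicity, is unchanged by a sufficiently small
uniform change of the resolvent on that circle. In particular, it is constant
along a continuous path of bounded perturbations for which the circle stays in
the resolvent set.

We begin with the result for shifts below the gap.
\begin{theorem}\label{GapTheorem}
Let $0<s<g$ and $\kappa=2/(1+\sqrt{1-s^2/g^2})\in(1,2)$. There is an eigenpair
$(\mu,\phi)$ of $\cL_s$, with $\|\phi\|=1$, such that
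\begin{align*}
|\lambda+\ii s-\mu|\leq s\min\{D,\kappa D^2\}\quad,\quad
\dist(\phi,E(\lambda,\cL))\leq\kappa sD/g~.
\end{align*}
In particular, \eqref{ValueBound} holds if $\lambda$ is simple and $0<s<g$.
\end{theorem}
\begin{proof}
The operator $\cB+\ii s/2=\cH-\ii s(Q-1/2)$ differs from $\cH$ by $s/2<g/2$ in
norm. By stability of multiplicity, it has an eigenvalue of modulus less than
$g/2$. Thus $\cB\phi=z\phi$ for some unit vector $\phi$, where $x=\Re z$
satisfies $|x|<g/2$. Set $\mu=\lambda+\ii s+z$, $t=\|Q\phi\|^2$ and
$q=\|(I-P)\phi\|^2$. Applying $P$ to $\cB\phi=z\phi$ gives
$zP\phi=-\ii sPQ\phi$, so
\begin{align}\label{Projected}
|z|^2(1-q)\leq s^2D^2t~.
\end{align}
Since $\Im z=\Im(\cB\phi,\phi)=-st$, we have $(\cH-x)\phi=\ii s(Q-t)\phi$.
Taking norms,
\begin{align}\label{Residual}
s^2t(1-t)=\|(\cH-x)\phi\|^2\geq x^2(1-q)+(g-|x|)^2q=g^2q(1-q)+(gq-|x|)^2~.
\end{align}
If $q\geq1/2$, the third expression would be at least
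$(x^2+(g-|x|)^2)/2\geq g^2/4$, whereas the first is at most $s^2/4$. Hence
$q<1/2$ and $q(1-q)\leq(s/g)^2\,t(1-t)$. Because $q(1-q)$ increases on
$[0,1/2]$, it follows that $1-q\geq t$ and $1-q\geq1/\kappa$.

The first of these bounds and~\eqref{Projected} give $|z|\leq sD$. The second,
with $st\leq|z|$, gives $|z|\leq\kappa sD^2$. Finally,
$q\leq\kappa(s/g)^2t\leq(\kappa sD/g)^2$.
\end{proof}

\begin{remark}[Relation to Earlier Arguments]
The proof uses only that $\cL$ is selfadjoint with compact resolvent and that
$Q$ is an orthogonal projector. Since $\kappa\leq1/(1-2s/g)$ for $0<s<g/2$, it
recovers both bounds of~\cite[Theorem 2.5]{DO}, whose proof also projects the
eigenvalue equation onto $E(\lambda,\cL)$. The first equality
in~\eqref{Residual} appears in~\cite[Section 3]{Strauss} and in~\cite{OR,DO},
and the bound on $q(1-q)$ is of the Davis--Kahan $\sin2\theta$ type~\cite{DK}.
\end{remark}

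To treat general $M$, we replace the orthonormal eigenbasis of a normal operator
by a Schur basis. Keldysh's theorem~\cite[Chapter V, Theorem 8.1]{GK} says that
the generalized eigenvectors of $K(I+S)$ have dense span if $K$ is an injective
selfadjoint operator in a Schatten class of finite order, $S$ is compact, and
$I+S$ is invertible. Comparison with the Dirichlet Laplacian on a cube
containing $\Omega$ gives $\lambda_j\geq cj^{2/d}$ for some $c>0$. The theorem
therefore applies to $\cL_s^{-1}=\cL^{-1}(I+\ii s\chi_R\cL^{-1})^{-1}$, which
exists because $\Re(\cL_sv,v)\geq\lambda_1\|v\|^2$.

List the distinct eigenvalues of $\cL_s$ in any order, choose a Jordan basis for
each, and apply the Gram--Schmidt process. The result is a \textit{Schur basis}:
an orthonormal basis $\{e_j\}\subset\Dom(\cL)$ of $L^2(\Omega)$ with
\begin{align*}
(\cL_s-\mu_j)e_j\in\mathrm{span}\{e_1,\ldots,e_{j-1}\}~,
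\end{align*}
where the $\mu_j$ are the eigenvalues, repeated by algebraic multiplicity. Let
$P_j$ be the orthogonal projector onto the invariant subspace
$\mathrm{span}\{e_1,\ldots,e_j\}$, with $P_0=0$, and write
\begin{align*}
z_j=\mu_j-(\lambda+\ii s)=(\cB e_j,e_j)\quad,\quad c_j=(\psi,e_j)\quad,\quad
\eta_j=(I-P_j)\psi~.
\end{align*}
Taking the imaginary part of $z_j$ shows that $\|Qe_j\|^2=1-\Im\mu_j/s$.

\begin{theorem}\label{SchurTheorem}
For every $s>0$, every Schur basis and every $j$,
\begin{align}\label{SchurIdentity}
z_jc_j=-\ii s\,(Q(\psi-2\eta_j),e_j)\quad,\quad
|z_jc_j|\leq s\,\delta\,\|Qe_j\|~.
\end{align}
Consequently, if $M\subset\Spec(\cL_s)$ is finite (possibly empty) and
$\lambda+\ii s\notin\Spec(\cL_s)\setminus M$, then
\begin{align}\label{SumBound}
\dist(\psi,E(M,\cL_s))^2\leq s^2\delta^2\sum_{j:\,\mu_j\notin M}
\frac{1-\Im\mu_j/s}{|\lambda+\ii s-\mu_j|^2}~.
\end{align}
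\end{theorem}
\begin{proof}
We have $(\cB P_j\psi,e_j)=z_jc_j$. Since $\cB=\cB^*-2\ii sQ$ and
$\eta_j\perp\cB e_j$, we also have $(\cB\eta_j,e_j)=-2\ii s(Q\eta_j,e_j)$. These
two numbers add up to $(\cB\psi,e_j)=-\ii s(Q\psi,e_j)$, which is the identity.

Next, $\eta_j\perp\cB P_j\psi$ gives
$(\cB\eta_j,\eta_j)=-\ii s(Q\psi,Q\eta_j)$. Its imaginary part reads
$\|Q\eta_j\|^2=\Re(Q\psi,Q\eta_j)$, or equivalently
$\|Q(\psi-2\eta_j)\|=\delta$. The Cauchy--Schwarz inequality now yields the
bound in~\eqref{SchurIdentity}. For~\eqref{SumBound}, list the eigenvalues in
$M$ first and use Parseval's identity.
\end{proof}

If the basis is ordered so that $|z_1|\leq|z_2|\leq\cdots$, then Ky Fan's
minimum principle (the middle inequality below, cf.~\cite{Fan}) gives
\begin{align}\label{Growth}
\lambda+|z_n|\geq\frac1n\sum_{j\leq n}(\cL e_j,e_j)
\geq\frac1n\sum_{j\leq n}\lambda_j\geq c'n^{2/d}~,
\end{align}
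with $c'>0$ independent of $s$. So the series in~\eqref{SumBound} converges for
$d\leq3$; we make no such claim for $d\geq4$. For small $s$, the identity
in~\eqref{SchurIdentity} leads to the original inequalities in every dimension.

\begin{theorem}\label{SmallShiftTheorem}
There is an $s_0>0$, depending only on $\cL$, $R$ and $\psi$, such that the
following holds for $0<s<s_0$. Inequality~\eqref{ValueBound} is true, and so
is~\eqref{VectorBound} for every $M\subset\Spec(\cL_s)$ containing an eigenvalue
nearest to $\lambda+\ii s$, where $E(M,\cL_s)$ is the span of the generalized
eigenvectors for $M$.
\end{theorem}
\begin{proof}
If $\delta=0$, then $\cL_s\psi=(\lambda+\ii s)\psi$ and both claims are
immediate. Assume that $\delta>0$, so $\tau<1$. Let $s<g/2$ and
$m=\dim E(\lambda,\cL)$, and order the Schur basis by increasing $|z_j|$. Below,
$C$ denotes positive constants depending only on $\cL$ and $\lambda$.

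The spectrum of $\cB$ lies within distance $s$ of that of $\cH$. By stability of
multiplicity, $|z_j|\leq s$ for $j\leq m$ and $|z_j|>g/2$ for $j>m$.
With~\eqref{Growth}, this gives $|z_j|\geq j^{2/d}/C$ for $j>m$.

For $v\in L^2(\Omega)$, define the sequence $\cT v$ by
$(\cT v)_j=(Q(I-P_j)v,e_j)$. The matrix of $\cT$ is the strictly upper
triangular part of the matrix of $Q$, and~\eqref{SchurIdentity} becomes
\begin{align}\label{TIdentity}
z_jc_j=-\ii s(Q\psi,e_j)+2\ii s(\cT\psi)_j~.
\end{align}
We show that $\|\cT\psi\|_{\ell^2}\leq Cs$, by treating $\eta_m$ and $P_m\psi$
in turn.

The strictly upper triangular part of a contraction of size $2^k\times2^k$ has
norm at most $k$ (a logarithmic bound of this kind is due to
Kahan~\cite{Kahan}). Indeed, it consists of two such parts of half the size on
the diagonal and one corner block of norm at most $1$, so induction applies.
The first $2^k$ rows of $\cT$ therefore form an operator of norm at most $k+1$.
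Write $\eta_m=\sum_{k\geq1}v_k$, where $v_k$ is the sum of the terms $c_je_j$
with $j>m$ and $2^{k-1}<j\leq2^k$. Then~\eqref{TIdentity} gives
$\|v_k\|\leq Cs(2k+3)2^{-2k/d}$. Only the first $2^k$ entries of $\cT v_k$ can
be non-zero, so
\begin{align}\label{Tail}
\|\eta_m\|+\|\cT\eta_m\|_{\ell^2}\leq\sum_{k\geq1}(k+2)\|v_k\|\leq Cs~.
\end{align}

For $l>j$ we have $(\cB e_j,e_l)=0$. As $\cH$ and $Q$ are selfadjoint, it
follows that $|(\cH e_j,e_l)|=s|(Qe_j,e_l)|$ whenever $l\neq j$. For $j\leq m$,
this gives $\|\cH e_j\|^2\leq|z_j|^2+s^2\leq2s^2$, and hence
$\|(I-P)e_j\|\leq\sqrt2\,s/g$. Thus $\|QP_m\|\leq D+Cs$, and for distinct
$j,l\leq m$,
\begin{align*}
|(Qe_j,e_l)|=s^{-1}|(\cH e_j,(I-P)e_l)|\leq2s/g~.
\end{align*}
Therefore $\|\cT P_m\psi\|_{\ell^2}\leq Cs$, and with~\eqref{Tail} we obtain
$\|\cT\psi\|_{\ell^2}\leq Cs$.

Now $\|P_mQ\psi\|\leq\|QP_m\|\,\delta$ and
$\|(I-P_m)Q\psi\|\leq\|Q\psi-\delta^2\psi\|+\|\eta_m\|=\delta\tau+\|\eta_m\|$.
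Returning to~\eqref{TIdentity},
\begin{align*}
\Big(\sum_{j\leq m}|z_jc_j|^2\Big)^{1/2}\leq s\delta D+Cs^2\quad,\quad
\Big(\sum_{j>m}|z_jc_j|^2\Big)^{1/2}\leq s\delta\tau+Cs^2~.
\end{align*}
If $n>m$, then $|z_n|\,\|\eta_{n-1}\|$ is at most the second of these square
roots. If $n\leq m$, it is at most the first plus $s\|\eta_m\|$. Since
$\max\{D,\tau\}<1$, there is an $s_0>0$ such that, for $s<s_0$,
\begin{align*}
|z_n|\,\|\eta_{n-1}\|\leq s\delta\max\{D,\tau\}+Cs^2\leq s\delta
\quad\mbox{for all }n\geq1~.
\end{align*}
The case $n=1$ is~\eqref{ValueBound}. Taking the least $n$ with $\mu_n\notin M$
gives~\eqref{VectorBound}, because then $P_{n-1}\psi\in E(M,\cL_s)$ and $|z_n|$
is the denominator. If there is no such $n$, then $E(M,\cL_s)$ is dense and the
left side of~\eqref{VectorBound} is zero.
\end{proof}

We now show that the restriction on $s$ cannot be removed. The construction uses
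complex potentials that leave the spectrum of the Laplacian unchanged. This
phenomenon goes back to Gasymov~\cite{Gasymov} for periodic problems, and was
studied by Guillemin and Uribe~\cite{GU} on compact homogeneous spaces. We prove
the version that we need.

\begin{proposition}\label{Isospectral}
Let $f$ be a bounded antiholomorphic function on a disk that vanishes at the
center. Under Dirichlet conditions, $-\Delta+f$ and $-\Delta$ have the same
eigenvalues, with the same algebraic multiplicities.
\end{proposition}
\begin{proof}
In polar coordinates about the center, let $\Pi_n$ be the orthogonal projector
onto the angular modes $e^{\ii k\theta}$ with $k\geq n$. Since $f$ contains only
negative modes, $\Pi_nf=\Pi_nf\Pi_{n+1}$. Suppose that
$(-\Delta+f)\phi=\nu\phi$ with $\nu\notin\Spec(-\Delta)$. The compact operator
$G=(-\Delta-\nu)^{-1}$ commutes with $\Pi_n$, so
\begin{align*}
\Pi_n\phi=-\Pi_nG\,f\,\Pi_{n+1}\phi~.
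\end{align*}
Compactness gives $\|\Pi_nG\|\to0$ as $n\to+\infty$, and
$\|\Pi_{n+1}\phi\|\leq\|\Pi_n\phi\|$. Hence $\Pi_n\phi=0$ for large $n$, and
then for every integer $n$ by downward induction. So $\phi=0$. The same argument
shows that $\Spec(-\Delta+tf)\subset\Spec(-\Delta)$ for $0\leq t\leq1$, and
stability of multiplicity completes the proof.
\end{proof}

\begin{theorem}\label{Counterexample}
Let $0<\varepsilon\leq1/4$ and
$\Omega=\{\zeta\in\CC:\,|\zeta-\ii/2|<1/2\}$, viewed as a subset of $\RR^2$.
There are a bounded smooth $V\geq0$, a connected subdomain $R$ and an $s>0$ for
which the normalized ground state $(\lambda,\psi)$ of $\cL=-\Delta+V$ satisfies
\begin{align*}
\delta(\psi,R)<\varepsilon\quad,\quad\dist(\lambda+\ii s,\Spec(\cL_s))>s/2~.
\end{align*}
The eigenvalue $\mu$ of $\cL_s$ nearest to $\lambda+\ii s$ is unique and
algebraically simple. For $M=\{\mu\}$, the left side of~\eqref{VectorBound}
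exceeds $\sqrt{1-4\varepsilon^2}$, and the right side is less than
$2\varepsilon$.
\end{theorem}
\begin{proof}
We first choose $V$ and $s$. Write the principal square root on $\Omega$ as
$\sqrt\zeta=u+\ii w$. Then $0<u,w<1$, and $u=w=1/2$ at the center. On $\Omega$
we have $w^4\leq|\zeta|^2<\Im\zeta=2uw$, so $w^3<2u$. Take $V=su$. Since
$\inf_\Omega u=0$, the Rayleigh quotients of fixed test functions supported
where $u$ is small show that $\lambda/s\to0$ as $s\to\infty$. Also,
$s\int_\Omega u|\psi|^2\leq\lambda$. By H\"older's inequality, we may therefore
fix $s$ so large that
\begin{align}\label{SmallWeight}
\int_\Omega w|\psi|^2\leq\Big(\int_\Omega w^3|\psi|^2\Big)^{1/3}
\leq(2\lambda/s)^{1/3}<\varepsilon^2~.
\end{align}
In particular, $\lambda<s/2$.

Next, consider the operator in which $1-w$ takes the place of $\chi_R$,
\begin{align*}
\cM=\cL+\ii s(1-w)=-\Delta+\frac{s(1+\ii)}{2}+f\quad,\quad
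f=s\Big(u-\ii w-\frac{1-\ii}{2}\Big)~.
\end{align*}
By Proposition~\ref{Isospectral}, its eigenvalues are $\nu_j+s(1+\ii)/2$, where
$0<\nu_1<\nu_2\leq\cdots$ are those of $-\Delta$. Their distances from
$\lambda+\ii s$ are $\rho_j=|\nu_j+s/2-\lambda-\ii s/2|$, so
$s/2<\rho_1<\rho_2\leq\cdots$.

We now approximate $1-w$ by characteristic functions. For each closed cell
$\omega\subset\Omega$ of a square grid of small mesh size $h$, remove from
$\Omega$ the concentric, parallel, closed square of area $\int_\omega w$. These
squares are disjoint, and what remains is a connected subdomain $R_h$. The
function $X_h=\chi_{R_h}-(1-w)$ is bounded by $1$ in modulus and has mean zero
on each such cell. Hence $X_h\to0$ weak-$*$ in $L^\infty(\Omega)$ as $h\to0$,
and~\eqref{SmallWeight} gives $\delta(\psi,R_h)<\varepsilon$ for small $h$.

For $R=R_h$ we have $\cL_s=\cM+\ii sX_h$. Given $\nu\notin\Spec(\cM)$, put
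$G=(\cM-\nu)^{-1}$ and $Y=\ii sX_hG$. Since $G$ is compact and multiplication by
$X_h$ tends to zero weakly, $\|GX_hG\|\to0$. Thus $\|GY\|\to0$ and
$\|Y^2\|\to0$. It follows that $\cL_s-\nu=(I+Y)(\cM-\nu)$ is invertible for
small $h$, with
\begin{align*}
(\cL_s-\nu)^{-1}=(G-GY)(I-Y^2)^{-1}\longrightarrow G\quad\mbox{in norm}~.
\end{align*}
Because $G$ is norm continuous in $\nu$, all of this is uniform on compact
subsets of $\CC\setminus\Spec(\cM)$. So for small $h$, the operator $\cL_s$ has
no spectrum within distance $s/2$ of $\lambda+\ii s$. By stability of
multiplicity, it has exactly one eigenvalue $\mu$, algebraically simple, within
distance $(\rho_1+\rho_2)/2$ of that point. Fix such an $h$.

For $M=\{\mu\}$, the right side of~\eqref{VectorBound} is less than
$s\varepsilon/(s/2)=2\varepsilon$. In a Schur basis with $\mu_1=\mu$, the left
side equals $\sqrt{1-|c_1|^2}$, and~\eqref{SchurIdentity} gives
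$|c_1|\leq s\delta/|z_1|<2\varepsilon$.
\end{proof}

\begin{remark}[No Universal Shift]
Multiplying $\cL$ and $s$ by the same positive number does not affect the
validity of~\eqref{ValueBound} or~\eqref{VectorBound}. So for each prescribed
$s>0$, both fail for some operator of the form~\eqref{ModelProblem} and some
$R$.
\end{remark}

\section{Consequences for the Algorithm Template}\label{Template}
Given an interval $[a,b]$ and a tolerance $\delta^*$, Algorithm 1 of~\cite{OR}
searches for eigenvalues of $\cL_s$ in the lower half of
\begin{align*}
\widetilde U=\{z\in\CC:\,\dist(z,[a,b]+\ii s)\leq s\delta^*\}~.
\end{align*}
If it finds none, it reports that $\cL$ has no eigenpair with $\lambda\in[a,b]$
and $\delta(\psi,R)\leq\delta^*$, on the basis of~\cite[Corollary 2.3]{OR}. This
report can be wrong. In Theorem~\ref{Counterexample}, take $\delta^*=1/4$ and
$[a,b]=[\lambda-s/4,\lambda+s/4]$. Then $\widetilde U$ lies within distance
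$s/2$ of $\lambda+\ii s$, so it contains no eigenvalue, and the localized ground
state is missed. The guarantee is restored by restricting $s$.

\begin{corollary}\label{SearchRegion}
Given $\cL$, $R$ and $[a,b]$, there is an $s_1>0$ with the following property.
If $0<s<s_1$ and $\cL$ has an eigenpair with $\lambda\in[a,b]$ and
$\delta(\psi,R)\leq\delta^*$, then $\cL_s$ has an eigenvalue in $\widetilde U$.
If all eigenvalues of $\cL$ in $[a,b]$ are simple, one may take $s_1$ to be the
least of their gaps $g$ in~\eqref{gD}.
\end{corollary}
\begin{proof}
In each of the finitely many eigenspaces concerned, choose a unit vector that
minimizes $\delta(\cdot,R)$. Apply Theorem~\ref{SmallShiftTheorem} to these
vectors, or Theorem~\ref{GapTheorem} in the simple case.
\end{proof}

When $\Omega\setminus R$ has an interior point, this eigenvalue $\mu$ lies in
the lower half of $\widetilde U$. Indeed, $\Im\mu=s(1-\|Q\phi\|^2)$ for a unit
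eigenvector $\phi$, and $Q\phi=0$ would make $\phi$ an eigenvector of $\cL$ that
vanishes on an open set.

\section{Concluding Remarks}\label{Conclusions}
We have shown that~\eqref{ValueBound} and~\eqref{VectorBound} hold for
sufficiently small shifts, with generalized eigenvectors included, and that they
fail for unrestricted shifts. The complementary result~\cite[Theorem 2.4]{OR},
which passes from eigenpairs of $\cL_s$ to those of $\cL$, uses only the
resolvent of the selfadjoint operator and is not affected. Our counterexample is
two-dimensional, and its subdomain has many small holes. We have not decided
whether~\eqref{ValueBound} can fail when $d=1$ or when $R$ is convex, and we do
not claim that the range $s<g$ in Theorem~\ref{GapTheorem} is optimal.

\begin{thebibliography}{99}
\bibitem{Alessandrini}
G.~Alessandrini, \emph{Strong unique continuation for general elliptic equations
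in 2D}, J. Math. Anal. Appl. \textbf{386} (2012), 669--676.

\bibitem{DO}
D.~Darrow and J.~S. Ovall, \emph{Detecting eigenvectors of an operator that are
near a specified subspace}, arXiv:2408.05394 (2024).

\bibitem{DK}
C.~Davis and W.~M. Kahan, \emph{The rotation of eigenvectors by a perturbation.
III}, SIAM J. Numer. Anal. \textbf{7} (1970), 1--46.

\bibitem{Fan}
K.~Fan, \emph{On a theorem of Weyl concerning eigenvalues of linear
transformations. I}, Proc. Nat. Acad. Sci. U.S.A. \textbf{35} (1949), 652--655.

\bibitem{GL}
N.~Garofalo and F.-H. Lin, \emph{Unique continuation for elliptic operators: a
geometric-variational approach}, Comm. Pure Appl. Math. \textbf{40} (1987),
347--366.

\bibitem{Gasymov}
M.~G. Gasymov, \emph{Spectral analysis of a class of second-order
non-self-adjoint differential operators}, Funct. Anal. Appl. \textbf{14} (1980),
11--15.

\bibitem{GK}
I.~C. Gohberg and M.~G. Kre\u{\i}n, \emph{Introduction to the theory of linear
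nonselfadjoint operators}, Transl. Math. Monogr., vol.~18, Amer. Math. Soc.,
Providence, RI, 1969.

\bibitem{GU}
V.~Guillemin and A.~Uribe, \emph{Spectral properties of a certain class of
complex potentials}, Trans. Amer. Math. Soc. \textbf{279} (1983), 759--771.

\bibitem{Kahan}
W.~Kahan, \emph{Every $n\times n$ matrix $Z$ with real spectrum satisfies
$\|Z-Z^*\|\leq\|Z+Z^*\|(\log_2n+0.038)$}, Proc. Amer. Math. Soc. \textbf{39}
(1973), 235--241.

\bibitem{Kato}
T.~Kato, \emph{Perturbation theory for linear operators}, Classics in
Mathematics, Springer, Berlin, 1995.

\bibitem{OR}
J.~S. Ovall and R.~Reid, \emph{An algorithm for identifying eigenvectors
exhibiting strong spatial localization}, arXiv:2105.14299 (2021). Journal
version: Math. Comp. \textbf{92} (2023), no.~341, doi:10.1090/mcom/3734.

\bibitem{Strauss}
M.~Strauss, \emph{The Galerkin method for perturbed self-adjoint operators and
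applications}, arXiv:1309.0232 (2013).
\end{thebibliography}

\end{document}
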